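\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\DeclareMathOperator{\Prob}{\mathbb{P}}
\DeclareMathOperator{\Expect}{\mathbb{E}}

\title{Conformalizing ridge regression without storing the data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Burnaev and Vovk showed that conformalizing Bayesian ridge regression makes it valid under the IID assumption while moving its prediction intervals by only $O(n^{-1/2})$. The computational cost is much greater: the Bayesian predictor keeps a summary of fixed size, whereas the conformal predictor stores all $n$ observations and revisits them at every step. We show that this cost is unnecessary. We construct a one-pass predictor, with logarithmic memory and time per step, whose p-values are exactly independent and uniform under every IID distribution. It can be put on top of any on-line algorithm, and it uses the same observations for training and calibration. For ridge regression its intervals are within $n^{-2/3}$ of the conformal ones, up to logarithmic factors, under regularity conditions that involve no linear or Gaussian model. In particular, it obeys the Burnaev--Vovk limit theorem with the same variance. The exponent $2/3$ is optimal for polylogarithmic memory, and a predictor that ignores the order of the observations, as every full conformal predictor does, needs of the order of $n^{1/2}$ bits to come even within $n^{-1/2}$.
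\end{abstract}

\section{Introduction}

This paper is about the resources needed to give a prediction algorithm the validity of a conformal predictor. Burnaev and Vovk \cite{BV} asked what is lost when Bayesian ridge regression (BRR) is replaced by conformalized ridge regression (CRR), and proved that statistically little is lost. Computationally the two are far apart. With $p$ attributes, BRR stores $O(p^2)$ numbers and spends $O(p^2)$ operations on each observation. CRR stores the whole training sequence, since every new observation changes every residual, and the on-line algorithm described in \cite{BV} takes time $O(n\ln n)$ at step $n$.

The usual ways of reducing the cost give something up. Inductive conformal predictors \cite{PPVG} divide the data between training and calibration, so in general either the regression weights or the quantiles of the residuals are estimated less accurately than by CRR. Adaptive conformal inference and quantile tracking \cite{GC,ABB} need very little memory, but their distribution-free guarantee concerns the long-run frequency of errors. A smoothed conformal predictor has a much more precise property under the IID assumption: its errors are independent, and each has exactly the prescribed probability. Our aim is to have this property, the accuracy of CRR, and nearly the cost of BRR, all at once.

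Section~\ref{sec:RR} recalls BRR and CRR. Section~\ref{sec:cascade} defines our predictor, the \emph{conformal cascade}, and proves its validity. It starts from a crude conformal predictor that sorts the observations into three classes and so needs only three counters. Such a predictor has many ties. Instead of breaking them with a random number, we break them with the p-value of a second crude predictor, which was started later and uses a better trained model; the ties of the second are broken by a third, and so on. The observations that calibrate one level train the following ones, and validity remains exact.

Section~\ref{sec:result} states the main result: the cascade differs from CRR by about $n^{-2/3}$, which is negligible beside the $n^{-1/2}$ separating CRR from BRR. The same section gives two lower bounds. They show that the exponent is optimal and that no full conformal predictor can do the job. Section~\ref{sec:details} describes the structure and cost of the cascade, and Section~\ref{sec:proof} proves the main result.

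Other work on cheaper versions of full conformal prediction, such as \cite{Ndiaye,BZB}, reduces the amount of refitting but retains the data; per-step costs in the on-line setting are compared in \cite{CHM}. The closest earlier results concern the median of a stream presented in random order. Munro and Paterson \cite{MP} showed that finding it exactly in one pass requires storing about $n^{1/2}$ elements. With polylogarithmic memory, Guha and McGregor \cite{GM} proved that the error in rank cannot be much below $n^{1/3}$, and McGregor and Valiant \cite{MV} attained $n^{1/3+o(1)}$. Our exponent is theirs, and our lower bounds adapt the indexing argument of that literature. Those papers estimate one order statistic of fixed numbers. Here the residuals move, an answer is due at every step, and the approximation must not alter the joint distribution of the errors at all.

\section{Bayesian and conformalized ridge regression}\label{sec:RR}

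Observations $z_n=(x_n,y_n)\in\mathbb R^p\times\mathbb R$ arrive at steps $n=1,\ldots,N$. At step $n$ we have seen $t:=n-1$ observations and the object $x_n$, and we output a prediction set for $y_n$. The significance level $\epsilon\in(0,1)$ and the ridge parameter $a>0$ are fixed. The horizon $N\ge3$ will enter our predictor only through
\[
 L:=\ln N .
\]
We write $P_{s,t}$ for the empirical distribution of $z_{s+1},\ldots,z_t$, and $P_t:=P_{0,t}$. The standard normal density and distribution function are $\varphi$ and $\Phi$.

The ridge regression rule after $t$ observations is
\[
 f_t(x):=x'\hat w_t,\qquad
 \hat w_t:=\Lambda_t^{-1}\sum_{i\le t}x_iy_i,\qquad
 \Lambda_t:=aI+\sum_{i\le t}x_ix_i' .
\]
Put $r_i:=y_i-f_t(x_i)$, $g_i:=x_i'\Lambda_t^{-1}x_n$, $\zeta:=\Phi^{-1}(1-\epsilon/2)$, and $j_n:=\lceil(1-\epsilon/2)n\rceil$. The ends $B_*,B^*$ of the BRR interval for noise variance $\sigma^2$ are $f_t(x_n)\mp\sqrt{1+g_n}\,\sigma\zeta$. The ends $C_*,C^*$ of the CRR interval have the following form whenever $j_n\le t$ and all $g_i>-1$ (\cite{BV}, Sections~5 and~6): $C^*$ is the $j_n$th smallest, and $C_*$ the $j_n$th largest, of the numbers
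\begin{equation}\label{eq:CRR}
 f_t(x_n)+r_i\,\frac{1+g_n}{1+g_i},\qquad i=1,\ldots,t .
\end{equation}

Suppose that the objects are IID with mean $\mu$ and non-singular second-moment matrix $\Sigma$, and that
\begin{equation}\label{eq:model}
 y_i=w\cdot x_i+\xi_i,\qquad \xi_i\sim N(0,\sigma^2),
\end{equation}
where $w$, the objects and the $\xi_i$ are all independent. The main theorem of \cite{BV} says that both $\sqrt n(B^*-C^*)$ and $\sqrt n(B_*-C_*)$ then converge in law to
\begin{equation}\label{eq:BV}
 N\left(0,\ \sigma^2\,\frac{(\epsilon/2)(1-\epsilon/2)}{\varphi^2(\zeta)}-\sigma^2\mu'\Sigma^{-1}\mu\right).
\end{equation}

We will also use the \emph{plug-in interval} $[b_t^-(x_n),b_t^+(x_n)]$. Here $b_t^\pm:=f_t+q_t^\pm$, where $q_t^+$ is the $j_n$th smallest and $q_t^-$ the $j_n$th largest of $r_1,\ldots,r_t$. It is defined for any regression algorithm, but has no guarantee of validity.

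The only fact about conformal validity that we need is the following.

\begin{proposition}[\cite{VNG}; see also \cite{VGS}, Chapter~8]\label{prop:classical}
Let $c_1,c_2,\ldots$ be IID real random variables, and let $\tau_1,\tau_2,\ldots$ be independent, uniform on $[0,1]$, and independent of the $c_i$. Then the random variables
\[
 \frac{|\{i\le n: c_i>c_n\}|+\tau_n|\{i\le n: c_i=c_n\}|}{n},\qquad n=1,2,\ldots,
\]
are independent and uniform on $[0,1]$.
\end{proposition}

\section{The conformal cascade}\label{sec:cascade}

The cascade takes as input a sequence of \emph{guesses} $\hat b_t^-,\hat b_t^+$. These are functions of the object, computed from $z_1,\ldots,z_t$ in an arbitrary measurable way. It also uses random numbers $\rho$, uniform on $[1,2]$, and $\tau_1,\ldots,\tau_N$, uniform on $[0,1]$, independent of each other and of the data.

The \emph{levels} of the cascade are the integers $k\ge k_0:=\lceil4\log_2L\rceil$. Put
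\[
 \delta_k:=L^22^{-k/2},\qquad i_k(n):=\lfloor\rho2^k/n\rfloor ,
\]
so that $2^{-1/2}<\delta_{k_0}\le1$. Level $k$ is \emph{active} at step $n$ if $i_k(n)\le2^{k/4}$. An \emph{epoch} of level $k$ is a maximal interval of steps during which the level is active and $i_k$ is constant. Since $i_{k-1}=\lfloor i_k/2\rfloor$, each epoch of level $k>k_0$ lies inside an epoch of level $k-1$.

Consider an epoch of level $k$ whose first step is $s+1$. Throughout the epoch, level $k$ assigns to an observation $z=(x,y)$ the score
\[
 d_k(z):=\max\bigl(y-\hat b_s^+(x),\ \hat b_s^-(x)-y\bigr).
\]
It calls $z$ \emph{inner} if $d_k(z)\le-\delta_k$, \emph{outer} if $d_k(z)>\delta_k$, and \emph{doubtful} otherwise. An observation \emph{reaches} an active level $k$ if it is doubtful at all levels $k_0,\ldots,k-1$. Level $k$ keeps the numbers $m_k^-,m_k^0,m_k^+$ of the inner, doubtful and outer observations that have reached it at the earlier steps of its current epoch. Their sum is $m_k$.

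Let $z$ be a potential observation at step $n$. For the levels that it reaches we define p-values $\pi_{n,k}$, starting from the deepest, by
\begin{equation}\label{eq:pvalue}
 (m_k+1)\,\pi_{n,k}:=
 \begin{cases}
  \tau_{n,k}(m_k^++1)&\text{if $z$ is outer},\\
  m_k^++\tau_{n,k}(m_k^0+1)&\text{if $z$ is doubtful},\\
  m_k^++m_k^0+\tau_{n,k}(m_k^-+1)&\text{if $z$ is inner},
 \end{cases}
\end{equation}
where
\[
 \tau_{n,k}:=
 \begin{cases}
  \pi_{n,k+1}&\text{if $z$ reaches level $k+1$},\\
  \tau_n&\text{otherwise}.
 \end{cases}
\]
The p-value of $z$ is $\pi_n(z):=\pi_{n,k_0}$, or $\pi_n(z):=\tau_n$ if no level is active. The prediction set is
\[
 \Gamma_n:=\{y:\pi_n(x_n,y)>\epsilon\},
\]
and $\Gamma_*,\Gamma^*$ denote its infimum and supremum.

\begin{theorem}\label{thm:valid}
If the observations are IID, or merely exchangeable, then for any guesses the p-values $\pi_1(z_1),\ldots,\pi_N(z_N)$ are independent and uniform on $[0,1]$. In particular, the errors $y_n\notin\Gamma_n$ are independent and each has probability exactly $\epsilon$.
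\end{theorem}

\begin{proof}
Let the observations be IID, and condition on $\rho$. We prove a more general statement by induction on the number of levels. The steps may form any finite set of integers, the epochs may be any fixed nested intervals, and each epoch may use any partition into three classes chosen from the observations preceding it. With no levels the p-values are the $\tau_n$.

For the inductive step, take an epoch $E$ of the top level and condition on all $(z_i,\tau_i)$ preceding $E$. This fixes the partition used in $E$, so the classes $c_i\in\{-1,0,1\}$ (inner, doubtful, outer) of the observations $z_i$, $i\in E$, are IID. Condition further on these classes and on $(z_i,\tau_i)$ for all $i\in E$ with $c_i\ne0$. The remaining observations in $E$ are now IID from the restriction of the data distribution to the doubtful class, and their $\tau_i$ are still independent and uniform. The deeper levels see only these observations. Each partition they use is a function of the preceding doubtful observations and of quantities that we have fixed. Hence they form a cascade with one level fewer, and its p-values are conditionally independent and uniform.

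The tie-breaking numbers of the top level in $E$ are these p-values when $c_i=0$, and the $\tau_i$ when $c_i\ne0$. They are therefore independent and uniform given $(c_i)_{i\in E}$. By Proposition~\ref{prop:classical}, the p-values in $E$ are independent and uniform given everything preceding $E$. The same is trivially true of a step outside all epochs. Going through the steps in chronological order completes the induction.

For exchangeable observations, fix a Borel set $A\subseteq[0,1]^N$ of Lebesgue measure $|A|$. Let $\psi(z_1,\ldots,z_N)$ be the probability, over the random numbers, that the vector of p-values is in $A$. We have shown that $\int\psi\,dP^N=|A|$ for every $P$. For $P$ supported on a given finite set this is an identity between homogeneous polynomials in the masses of its points. Comparing coefficients shows that the average of $\psi$ over the orderings of any sequence is $|A|$, which suffices.
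\end{proof}

\begin{remark}
Freezing a rule for an epoch is the idea of on-line inductive conformal prediction, and calibrating within a class is the idea of Mondrian conformal prediction (\cite{VGS}, Chapter~4). We have not seen them combined recursively through the tie-breaking number. The combination allows the guesses to be trained on all past observations, in any order-dependent way.
\end{remark}

It remains to choose the guesses. We track each end of the plug-in interval separately and drop the superscript $\pm$; let $\alpha:=1-\epsilon/2$ for the upper end and $\alpha:=\epsilon/2$ for the lower end. Put
\[
 \hat b_t:=f_t+\hat q_t,\qquad H_t:=\{(x,y):y\le\hat b_t(x)\},
\]
where $\hat q_t:=0$ for $t<2L^2$. For $t\ge2L^2$ let $\kappa:=\lfloor\frac43\log_2t\rfloor$, and define the times
\[
 t_k:=\left\lfloor\frac{2^k}{\lfloor2^k/t\rfloor+2}\right\rfloor,\qquad k=0,\ldots,\kappa,
\]
which satisfy $0=t_0\le t_1\le\cdots\le t_\kappa<t$. We estimate $P_tH_{t_\kappa}$ by
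\begin{equation}\label{eq:Fhat}
 \hat F_t:=P_tH_0+\sum_{k=1}^{\kappa}\bigl(P_{t_k,t}H_{t_k}-P_{t_k,t}H_{t_{k-1}}\bigr).
\end{equation}
This is a telescoping estimate of the kind used in multilevel Monte Carlo \cite{Giles}; each rule is evaluated only on observations that arrived after it was made. Finally, with $\Delta_t:=L^{3/2}t^{-2/3}$,
\begin{equation}\label{eq:update}
 \hat q_t:=
 \begin{cases}
  \hat q_{t_\kappa}-\Delta_t&\text{if }\hat F_t>\alpha,\\
  \hat q_{t_\kappa}+\Delta_t&\text{otherwise}.
 \end{cases}
\end{equation}
From now on the cascade uses these guesses.

\begin{proposition}\label{prop:cost}
On every data sequence, the cascade for ridge regression stores $O(p^2+p\ln N)$ numbers and performs $O(p^2+p\ln N)$ operations per step.
\end{proposition}

The proof is in Section~\ref{sec:details}. Numbers of $O(\ln N)$ bits are sufficient (Appendix~\ref{app:computations}), so for fixed $p$ the memory is $O(\ln^2N)$ bits.

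\section{Main result}\label{sec:result}

Theorem~\ref{thm:valid} and Proposition~\ref{prop:cost} need no regularity. To compare the cascade with CRR we make the following assumptions.
\begin{description}
\item[(A1)] The observations are IID with distribution $P$.
\item[(A2)] The objects lie in a bounded set, and $\Sigma=\Expect(x_1x_1')$ is non-singular.
\item[(A3)] The label $y_1$ is sub-Gaussian. It has a conditional density given $x_1$ that, uniformly in $x_1$, is bounded above and is bounded away from zero on each bounded interval.
\end{description}
The regression function need not be linear, the noise may depend on the object, and the density need not be continuous.

The result extends to other on-line regression algorithms $f_0,f_1,\ldots$ under the next assumption, in which $\|f\|$ is the supremum of $|f|$ over the set of objects. Ridge regression satisfies it under (A1)--(A3); see Appendix~\ref{app:computations}.
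\begin{description}
\item[(A4)] The rules $f_t$ belong to a fixed class $\mathcal F$ for which the sets $\{y\le f(x)+u\}$ and $\{y<f(x)+u\}$, $f\in\mathcal F$, $u\in\mathbb R$, form a (suitably measurable) VC class. For some constant $c_0$, with probability at least $1-c_0/N$,
\begin{equation}\label{eq:stable}
 \|f_t\|\le c_0,\quad \|f_t-f_s\|\le c_0\sqrt{L\Bigl(\frac1s-\frac1t\Bigr)}
 \qquad(L^2\le s\le t\le N).
\end{equation}
\end{description}

\begin{theorem}\label{thm:main}
Under (A1)--(A3) there is a constant $c$ such that, for all $N\ge3$ and $n\le N$, the cascade for ridge regression satisfies
\begin{align}
 \Expect\Bigl[\bigl(|\Gamma^*-C^*|+|\Gamma_*-C_*|\bigr)\wedge1\Bigr]&\le c\,n^{-2/3}\ln^2N,\label{eq:main1}\\
 \Prob\bigl\{y_n\in\Gamma_n\mathbin{\triangle}[C_*,C^*]\bigr\}&\le c\,n^{-2/3}\ln^2N.\label{eq:main2}
\end{align}
With probability at least $1-c/N$, all $\Gamma_n$ with $\ln^5N\le n\le N$ are bounded (possibly empty) intervals. The constant depends only on $\epsilon$, $a$, $p$ and the bounds in the assumptions.

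For any regression algorithm, the same conclusions hold under (A1), (A3) and (A4) with the plug-in interval in place of $[C_*,C^*]$.
\end{theorem}

In \eqref{eq:main1} the integrand is taken to be 1 if either set is empty or unbounded. Summing \eqref{eq:main2}, we see that the expected number of steps at which exactly one of the two predictors errs is $O(N^{1/3}\ln^2N)$. We also recover the limit theorem of Burnaev and Vovk.

\begin{corollary}\label{cor:BV}
Assume the Gaussian model \eqref{eq:model}, with IID objects satisfying (A2). If $n\to\infty$, $N\ge n$ and $\ln N=o(n^{1/12})$, then $\sqrt n(B^*-\Gamma^*)$ and $\sqrt n(B_*-\Gamma_*)$ both converge in law to \eqref{eq:BV}.
\end{corollary}

\begin{proof}
Given $w$, assumptions (A1)--(A3) hold. By \eqref{eq:main1}, $\sqrt n(\Gamma^*-C^*)$ and $\sqrt n(\Gamma_*-C_*)$ tend to zero in probability given $w$, and hence unconditionally. Apply Slutsky's lemma.
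\end{proof}

To see how far Theorem~\ref{thm:main} could be improved, consider an arbitrary \emph{$S$-bit predictor}. It has a state in $\{0,1\}^S$ and free access to a random seed independent of the data. Its new state is any measurable function of the step number, the old state, the new observation and the seed. Its upper limit $U$ at step $n$ is any measurable function of $n$, the state, $x_n$ and the seed. No validity is required. Call the predictor \emph{order-invariant} if, for every seed and every data sequence, permuting $z_1,\ldots,z_{n-1}$ leaves $U$ unchanged. An exact implementation of a full conformal predictor is order-invariant, whatever its conformity measure.

Let $\mathcal P$ be the set of distributions with $p=1$, $x_1=1$, and a label density between $\varphi/2$ and $3\varphi/2$. Theorem~\ref{thm:main} holds on $\mathcal P$ with a single constant.

\begin{theorem}\label{thm:lower}
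There is $c>0$, depending only on $\epsilon$, such that the following holds for all sufficiently large $n$.
\begin{enumerate}
\item[(a)] If $1\le S\le n^{1/2}/\ln^2n$, then for every $S$-bit predictor there is $P\in\mathcal P$ under which $|U-C^*|\ge c(nS)^{-2/3}$ with probability at least $1/16$.
\item[(b)] If $1\le S\le n/\ln^2n$, then for every order-invariant $S$-bit predictor there is $P\in\mathcal P$ under which $|U-C^*|\ge c/S$ with probability at least $1/16$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. By part (a), the best worst-case distance to CRR attainable with polylogarithmic memory is $n^{-2/3}$ up to logarithmic factors, whether or not we insist on exact validity. By part (b), a full conformal predictor needs $\Omega(n^{1/2})$ bits to stay within $O(n^{-1/2})$ of CRR, while the cascade comes closer with $O(\ln^2n)$ bits. Both statements concern the worst case over $\mathcal P$; they do not exclude a better rate at the Gaussian distribution alone.

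\section{Further details of the cascade}\label{sec:details}

Fix a step $n$ at which the active levels are $k_0,\ldots,K$, and let $t:=n-1$. Let $s_k+1$ be the first step of the current epoch of level $k$. No level is active at step 1, so $1\le s_k\le t$. Put
\[
 I_k:=\{d_k\le-\delta_k\},\qquad J_k:=\{d_k\le\delta_k\},\qquad
 R_k:=\bigcap_{k_0\le j<k}(J_j\setminus I_j).
\]
Thus $R_{k_0}$ is the whole observation space, and level $k$ divides $R_k$ into three \emph{parts}: the inner part $R_k\cap I_k$, the doubtful part $R_{k+1}$, and the outer part $R_k\setminus J_k$. The observation space is partitioned into \emph{cells}, which we list in the following order: the inner parts of levels $k_0,\ldots,K$, then $R_{K+1}$, then the outer parts of levels $K,\ldots,k_0$.

\begin{lemma}\label{lem:monotone}
The function $\pi_n$ is constant on each cell and non-increasing along this list.
\end{lemma}

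\begin{proof}
Constancy is clear. We show by downward induction on $k$ that
\begin{equation}\label{eq:range}
 \tau_n\le(m_k+1)\pi_{n,k}\le m_k+\tau_n .
\end{equation}
This is immediate when $\tau_{n,k}=\tau_n$. Otherwise $z$ is doubtful at level $k$. Since epochs are nested, $m_{k+1}\le m_k^0$, and \eqref{eq:range} for $k+1$ gives $\tau_n\le(m_k^0+1)\tau_{n,k}\le m_k^0+\tau_n$. Hence every doubtful $z$ has
\[
 m_k^++\tau_n\le(m_k+1)\pi_{n,k}\le m_k^++m_k^0+\tau_n ,
\]
which proves \eqref{eq:range}. The left-hand side here is at least the outer value in \eqref{eq:pvalue}, and the right-hand side is at most the inner value. So two cells are correctly ordered by $\pi_{n,k}$ at the first level $k$ that separates them. On $R_k$, $\pi_n$ is an increasing function of $\pi_{n,k}$.
\end{proof}

Next we record what the schedule implies about the ages of the epochs. Put
\[
 \chi_k:=i_k(n)+1-\rho2^k/n\in(0,1],\qquad h_k:=\frac{2^{k+1}}{n^2\chi_k}.
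\]

\begin{lemma}\label{lem:ages}
Active levels satisfy $2^k<(2n)^{4/3}$, and inactive levels satisfy $2^k>(n/2)^{4/3}$. For an active level,
\begin{equation}\label{eq:ages}
 s_k+1>\tfrac12\,2^{3k/4},\qquad
 \frac1{s_k+1}-\frac1n<2^{-k},\qquad
 \frac{s_k}{n(n-s_k)}\le h_k .
\end{equation}
For every $k$, $\Expect\sqrt{h_k}\le15\cdot2^{k/2}/n$.
\end{lemma}

\begin{proof}
If level $k$ is active at a step $u$, then $\rho2^k/u<2\cdot2^{k/4}$; if it is inactive, then $\rho2^k/u>2^{k/4}$. Taking $u=n$ and $u=s_k+1$ gives the first three claims. The next one holds because $i_k(s_k+1)=i_k(n)$. Since $i_k(s_k)\ge i_k(n)+1$, we have $1/s_k-1/n\ge\chi_k2^{-k-1}$, which is the last inequality in \eqref{eq:ages}.

Let $v:=2^k/n$. If $v\le1/4$, then $\chi_k\ge1/2$. Otherwise $\rho v$ is uniform on an interval of length $v$, and so $\Expect\chi_k^{-1/2}\le2(v+1)/v\le10$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cost}]
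Ridge regression is updated in $O(p^2)$ operations by the Sherman--Morrison formula. Each of the $O(\ln N)$ levels stores one pair of guesses and three counters. To find $\Gamma_n$, put $\epsilon_{k_0}:=\epsilon$ and $\epsilon_{k+1}:=(\epsilon_k(m_k+1)-m_k^+)/(m_k^0+1)$. On $R_k$, the inequality $\pi_n>\epsilon$ is equivalent to $\pi_{n,k}>\epsilon_k$, so all cells are tested in $O(\ln N)$ operations. By Lemma~\ref{lem:monotone}, the accepted cells form an initial segment of the list. Their union is a union of sets of the form $J_{k_0}\cap\cdots\cap J_{k-1}\cap I_k$ and at most one set of the form $J_{k_0}\cap\cdots\cap J_{k-1}$. The sections of these sets at $x_n$ are intervals, computed in one pass through the levels.

The $k$th summand of \eqref{eq:Fhat} involves two rules and one running count, which are determined by $k$ and $i:=\lfloor2^k/t\rfloor\le2^{k/4}$. They have to be kept only between the times $\lfloor2^k/(i+4)\rfloor$ and $2^k/i$. At time $u\ge1$ we therefore keep only pairs $(k,i)$ with
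\[
 2^k/(u+1)-4<i\le\min(2^k/u,\,2^{k/4}).
\]
This forces $u+1>2^{3k/4}/5$, and then leaves at most $5+2^k/(u(u+1))=O(1)$ values of $i$ for each $k$.
\end{proof}

For a probability measure $Q$ on the observation space, let
\[
 \pi^Q(z):=Q(\text{cells after that of }z)+\tau_nQ(\text{cell of }z).
\]
When $z\sim Q$ and $\tau_n$ is uniform and independent of $z$, this variable is uniform on $[0,1]$. The next lemma compares it with the p-value of the cascade. Put
\[
 \eta_k(Q):=\min\Bigl(QR_k,\ \frac1{t-s_k}+\sum_D|QD-P_{s_k,t}D|\Bigr),
\]
where $D$ runs over the three parts of $R_k$; if $s_k=t$, put $\eta_k(Q):=QR_k$.

\begin{lemma}\label{lem:rank}
For every $z$, $|\pi_n(z)-\pi^Q(z)|\le\sum_k\eta_k(Q)$, the sum being over the levels that $z$ reaches.
\end{lemma}

\begin{proof}
For such a level $k$, let $D_k$ be the part of $R_k$ containing $z$, and let $D_k^+$ be the union of the parts that follow it in the order inner, doubtful, outer. The function
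\[
 \psi_k:=\pi_{n,k}1_{R_k}-1_{D_k^+}-\tau_{n,k}1_{D_k}
\]
vanishes outside $R_k$, is constant on each part, and takes values in $[-1,1]$. By \eqref{eq:pvalue},
\[
 \sum_{s_k<i\le t}\psi_k(z_i)=\tau_{n,k}-\pi_{n,k}\in[-1,1].
\]
Hence $|\int\psi_k\,dQ|\le\eta_k(Q)$. If $z$ reaches level $k+1$, then $\tau_{n,k}1_{D_k}=\pi_{n,k+1}1_{R_{k+1}}$. The sum of the integrals therefore telescopes to $\pi_n(z)-\pi^Q(z)$.
\end{proof}

A by-product is approximate validity conditional on the training sequence, which full conformal predictors do not have in general \cite{BB}.

\begin{corollary}
For IID observations and any guesses,
\[
 \Expect\bigl|\Prob\{y_n\notin\Gamma_n\mid z_1,\ldots,z_{n-1},\rho\}-\epsilon\bigr|\le cn^{-1/3},
\]
where $c$ is an absolute constant.
\end{corollary}

\begin{proof}
The difference vanishes if no level is active. Otherwise, by Lemma~\ref{lem:rank}, it is at most $\sum_k\eta_k(P)$ in absolute value. The parts of $R_k$ are fixed before the epoch begins, so $\Expect(\eta_k(P)\mid\rho)=O((n-s_k)^{-1/2})$. By \eqref{eq:ages}, $1/(n-s_k)\le1/n+h_k$. It remains to sum $O(n^{-1/2}+2^{k/2}/n)$ over the levels with $2^k<(2n)^{4/3}$.
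\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

We prove the statement about the plug-in interval. Appendix~\ref{app:computations} shows that ridge regression satisfies (A4) and that, outside an event of probability $O(1/N)$, the ends of the CRR and plug-in intervals differ by $O(1/n)$ for all $n>4L^3$. As the conditional density is bounded, this gives the statement about CRR.

The notation $\lesssim$ and $O(\cdot)$ hides constants of the kind allowed in the theorem, and $o(\cdot)$ refers to $N\to\infty$, uniformly in the other indices. By enlarging $c$ we may assume that $N$ is large and $n>4L^3$. Level $k_0$ is then active by Lemma~\ref{lem:ages}.

\subsection*{A regular event}

Let $\mathcal D$ consist of all Boolean combinations of at most four of the sets in (A4). It is a VC class, so its growth function $\Pi$ is polynomially bounded. The Vapnik--Chervonenkis inequality for relative deviations (\cite{BBL}, Theorem~5.1) says that, with probability at least $1-2\beta$, all $D\in\mathcal D$ satisfy
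\[
 |P_mD-PD|\le2\sqrt{\max(PD,P_mD)\,\ln(4\Pi(2m)/\beta)/m}.
\]
Apply it with $\beta:=N^{-3}$ to every interval of steps. With probability at least $1-2/N$,
\begin{equation}\label{eq:VC}
 |P_{s,t}D-PD|\lesssim\sqrt{\frac{L\,PD}{t-s}}+\frac L{t-s}
 \qquad(0\le s<t\le N,\ D\in\mathcal D).
\end{equation}
Let $\Omega_u$ be the event that \eqref{eq:stable} and \eqref{eq:VC} hold for all $t\le u$. It is determined by $z_1,\ldots,z_u$ and has probability $1-O(1/N)$. Every statement below about time $t$ is made on $\Omega_t$.

Three consequences of \eqref{eq:VC} are
\begin{equation}\label{eq:compare}
 P_tD\lesssim PD+\frac Lt,\qquad PD\lesssim P_tD+\frac Lt,\qquad
 |P_{s,t}D-PD|\lesssim\sqrt{\frac L{t-s}} .
\end{equation}
Since $P_t-P_{s,t}=\frac st(P_s-P_{s,t})$, a fourth is
\begin{equation}\label{eq:transfer}
 |P_tD-P_{s,t}D|\lesssim\sqrt{Lh\,PD}+Lh+\frac Lt,
 \qquad h:=\frac{s}{t(t-s)}=\frac1{t-s}-\frac1t .
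\end{equation}

\subsection*{Tracking the plug-in interval}

Fix one end $b_t=f_t+q_t$ of the plug-in interval and the corresponding $\alpha$.

\begin{lemma}\label{lem:drift}
There is a constant $c_1>0$ such that, for $L^2\le s\le t$ and $u\ge0$, we have $\|b_t\|\lesssim1$ and
\begin{gather}
 P_t\{y\le b_t(x)\}=\alpha+O(L/t),\qquad P_t\{y=b_t(x)\}=O(L/t),\label{eq:level}\\
 \pm\bigl(P_t\{y\le b_t(x)\pm u\}-\alpha\bigr)\ge c_1(u\wedge1)-O(L/t),\label{eq:margin}\\
 \|f_t-f_s\|+|q_t-q_s|\lesssim\sqrt{L(1/s-1/t)}+L/s.\label{eq:drift}
\end{gather}
\end{lemma}

\begin{proof}
The graph of $b_t$ has $P$-measure zero, and so $P_t$-measure $O(L/t)$. This and the definition of $q_t$ give \eqref{eq:level}. By \eqref{eq:compare}, $P\{y\le b_t(x)\}=\alpha+o(1)$. As $f_t$ is bounded and the labels are sub-Gaussian, $q_t$ is bounded. By (A3), the band between $b_t$ and $b_t\pm u$ has $P$-measure at least a constant times $u\wedge1$, and \eqref{eq:compare} gives \eqref{eq:margin}.

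For $s<t$, apply the identity $P_t-P_s=\frac{t-s}t(P_{s,t}-P_s)$ to the set $\{y\le b_s(x)\}$. By \eqref{eq:compare} and \eqref{eq:level},
\[
 |P_t\{y\le b_s(x)\}-\alpha|\lesssim\sqrt{L(1/s-1/t)}+L/s=o(1).
\]
If $u:=|q_t-q_s|-\|f_t-f_s\|$ is positive, then either $b_s\ge b_t+u$ everywhere or $b_s\le b_t-u$ everywhere. Comparing the last display with \eqref{eq:margin} bounds $u$ by the right-hand side of \eqref{eq:drift}, up to a constant. Now use \eqref{eq:stable}.
\end{proof}

\begin{lemma}\label{lem:track}
For $t\ge L^2$, $\|\hat b_t-b_t\|=|\hat q_t-q_t|\le2\Delta_t$.
\end{lemma}

\begin{proof}
We use induction on $t$. For $t<2L^2$ the claim holds because $\hat q_t=0$, $q_t$ is bounded, and $\Delta_t\ge L^{1/6}/2$. Let $t\ge2L^2$.

The number $t_k$ is the integer part of a number $v$ with $2^{-k}<1/v-1/t\le2\cdot2^{-k}$. Since $t\ge2^{3k/4}$ for $k\le\kappa$, we have $v\ge2^{3k/4}/3$. It follows that
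\begin{equation}\label{eq:tk}
 \frac{t_k}{t(t-t_k)}\le\frac{2^k}{t^2},\qquad
 t_k\ge\tfrac14\,2^{3k/4},\qquad
 \frac1{t_k}-\frac1t\le3\cdot2^{-k},
\end{equation}
where the last two inequalities require $k$ to exceed an absolute constant.

We claim that, for $1\le k\le\kappa$,
\begin{equation}\label{eq:bands}
 P(H_{t_k}\mathbin{\triangle}H_{t_{k-1}})\lesssim L^{3/2}2^{-k/2}.
\end{equation}
This is trivial if $2^k\le L^3$. Otherwise, by \eqref{eq:tk}, both $s=t_k$ and $s=t_{k-1}$ are at least $L^2$. The inductive hypothesis and \eqref{eq:drift} give
\[
 \|\hat b_s-b_t\|\lesssim L^{3/2}s^{-2/3}+\sqrt L\,2^{-k/2}+L/s\lesssim L^{3/2}2^{-k/2},
\]
and \eqref{eq:bands} follows from the upper bound on the density.

Replacing each $P_{t_k,t}$ in \eqref{eq:Fhat} by $P_t$ turns $\hat F_t$ into $P_tH_{t_\kappa}$. Apply \eqref{eq:transfer} to $H_{t_k}\setminus H_{t_{k-1}}$ and $H_{t_{k-1}}\setminus H_{t_k}$. As $2^\kappa\le t^{4/3}$, we obtain
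\[
 |\hat F_t-P_tH_{t_\kappa}|
 \lesssim\sum_{k=1}^{\kappa}\Bigl(\frac{L^{5/4}2^{k/4}}t+\frac{L2^k}{t^2}+\frac Lt\Bigr)
 \lesssim L^{5/4}t^{-2/3}=o(\Delta_t\wedge1).
\]

Now let $s:=t_\kappa$ and $e:=\hat q_s-q_t$. By \eqref{eq:tk}, $1/s-1/t\le6t^{-4/3}$. Hence $s/t=1-o(1)$, $s\ge L^2$, and $\|f_t-f_s\|+|q_t-q_s|=o(\Delta_t)$ by \eqref{eq:drift}. The inductive hypothesis gives $|e|\le(2+o(1))\Delta_t$.

If $|e|\le\Delta_t/2$, either choice in \eqref{eq:update} gives $|\hat q_t-q_t|\le3\Delta_t/2$. If $e>\Delta_t/2$, then $\hat b_s\ge b_t+\Delta_t/4$. By \eqref{eq:margin} and the bound on the error of $\hat F_t$, we have $\hat F_t>\alpha$. Thus $|\hat q_t-q_t|=|e-\Delta_t|\le(1+o(1))\Delta_t$. The case $e<-\Delta_t/2$ is symmetric.
\end{proof}

\subsection*{Nesting of the levels}

We return to step $n$ and the notation of Section~\ref{sec:details}, with $t=n-1$. Put
\[
 d(z):=\max\bigl(y-b_t^+(x),\ b_t^-(x)-y\bigr),\qquad
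 G:=\{d\le0\},\qquad \hat G:=\{\pi_n>\epsilon\}.
\]
The sections of $G$ and $\hat G$ at $x_n$ are the plug-in interval and $\Gamma_n$.

\begin{lemma}\label{lem:nest}
We have $|d_k-d|\le\delta_k/10$ for each active level, and
\[
 I_{k_0}\subseteq\cdots\subseteq I_K\subseteq G\subseteq J_K\subseteq\cdots\subseteq J_{k_0}.
\]
Moreover, $PR_k\lesssim\delta_k$ for $k_0\le k\le K+1$. The set $\hat G$ is empty, the whole space, or one of the sets $I_k,J_k$.
\end{lemma}

\begin{proof}
By \eqref{eq:ages}, $s_k\ge2^{3k/4}/3\ge L^2$ and $1/s_k-1/t\le2^{-k}+s_k^{-2}\le2\cdot2^{-k}$. Lemmas~\ref{lem:drift} and~\ref{lem:track} give
\[
 \|\hat b^\pm_{s_k}-b_t^\pm\|\lesssim L^{3/2}2^{-k/2}=L^{-1/2}\delta_k,
\]
which proves the first claim. The inclusions follow because $1.1\delta_{k+1}<0.9\delta_k$. Since $R_{k+1}\subseteq\{|d|\le1.1\delta_k\}$, the upper bound on the density gives $PR_{k+1}\lesssim\delta_{k+1}$; also $PR_{k_0}=1\le\sqrt2\,\delta_{k_0}$. The last claim follows from Lemma~\ref{lem:monotone}.
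\end{proof}

In particular, $\mathcal D$ contains every $R_k$, each of its parts, and $\hat G\mathbin{\triangle}G$.

\subsection*{Proof proper}

We apply Lemma~\ref{lem:rank} with $Q:=P_t$. Write $\eta_k:=\eta_k(P_t)$ and $\eta:=\sum_{k=k_0}^K\eta_k$. We first show that
\begin{equation}\label{eq:eta}
 \eta_k\lesssim\sqrt{L\delta_kh_k}+L/n .
\end{equation}
If $Lh_k\ge\delta_k$, this follows from $\eta_k\le P_tR_k\lesssim\delta_k+L/n$. Otherwise $h_k<1/2$, so \eqref{eq:ages} implies $s_k<t$ and $s_k/(t(t-s_k))\le4h_k$. Then \eqref{eq:transfer} gives $\eta_k\lesssim\sqrt{L\delta_kh_k}+Lh_k+L/n$, and the middle term is smaller than the first.

The event $\Omega_t$ does not involve $\rho$. Averaging \eqref{eq:eta} over $\rho$ with the help of Lemma~\ref{lem:ages},
\begin{equation}\label{eq:sum}
 \Expect_\rho\eta\lesssim\sum_{k\ge k_0:\ 2^k<(2n)^{4/3}}\Bigl(\frac{L^{3/2}2^{k/4}}n+\frac Ln\Bigr)\lesssim L^{3/2}n^{-2/3}.
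\end{equation}

By \eqref{eq:level}, $P_tG^c=\epsilon+O(L/n)$. By Lemma~\ref{lem:nest}, the cells before $R_{K+1}$ lie in $G$ and the cells after it lie in $G^c$. Let $z\notin R_{K+1}$. If $z\in\hat G\setminus G$, then
\[
 \epsilon-\eta<\pi^Q(z)\le P_tG^c,
\]
and if $z\in G\setminus\hat G$, then
\[
 P_tG^c\le\pi^Q(z)\le\epsilon+\eta .
\]
In both cases $|\pi^Q(z)-\epsilon|\le\eta+O(L/n)$. As $\pi^Q(z)$ is uniform when $z\sim P_t$ and $\tau_n$ is uniform,
\[
 \Expect_{\tau_n}P_t(\hat G\mathbin{\triangle}G)\le P_tR_{K+1}+2\eta+O(L/n).
\]
Level $K+1$ is inactive, so $P_tR_{K+1}\lesssim\delta_{K+1}+L/n\lesssim L^2n^{-2/3}$. Using \eqref{eq:sum}, and passing from $P_t$ to $P$ by \eqref{eq:compare}, we obtain
\begin{equation}\label{eq:final}
 \Expect_{\rho,\tau_n}P(\hat G\mathbin{\triangle}G)\lesssim L^2n^{-2/3}\qquad\text{on }\Omega_t .
\end{equation}
Since $z_n$ is independent of $\Omega_t$, $G$ and $\hat G$, and $\Prob(\Omega_t^c)=O(1/N)$, this proves \eqref{eq:main2}.

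For each $x$, the sections of $G$ and $\hat G$ are intervals, one containing the other. The section of $G$ has bounded ends. Its length $q_t^+-q_t^-$ is bounded away from zero, because $PG=1-\epsilon+o(1)$ and the density is bounded above. By the lower bound on the density, the integrand in \eqref{eq:main1} at $x_n=x$ is therefore at most a constant times $P(\hat G\mathbin{\triangle}G\mid x)$. Thus \eqref{eq:final} also proves \eqref{eq:main1}.

Finally, let $n\ge L^5$. Then $\chi_{k_0}\ge1/2$, and $\eta_{k_0}=o(1)$ by \eqref{eq:eta}. Since $J_{k_0}\supseteq\{d\le1/2\}$, \eqref{eq:level} and \eqref{eq:margin} give $P_tJ_{k_0}^c\le\epsilon-c_1/2+o(1)$. An observation $z\notin J_{k_0}$ reaches only level $k_0$, so Lemma~\ref{lem:rank} gives $\pi_n(z)\le P_tJ_{k_0}^c+\eta_{k_0}<\epsilon$. Hence $\hat G\subseteq J_{k_0}$. On $\Omega_N$ this holds for all such $n$ at once, and the proof is complete.

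\section{Conclusion}

The exact validity of a conformal predictor and the accuracy of CRR can be had together without keeping the data, and without any symmetry in the underlying algorithm. The extra cost over BRR is logarithmic.

Our efficiency result allows misspecified models, but it assumes bounded objects, whereas \cite{BV} needs only second moments. It also assumes a known bound on the horizon. The powers of the logarithm were chosen to make the cascade independent of the constants in the assumptions, and practical use would require tuning the widths $\delta_k$ and the step sizes $\Delta_t$. No such choice, made in advance or from the data preceding each epoch, affects Theorem~\ref{thm:valid}.

Two questions seem natural. Can the bound $(nS)^{-2/3}$ of Theorem~\ref{th:dummy} be attained in regression for memory sizes between polylogarithmic and $n^{1/2}$? And can an exactly valid predictor with small memory improve on the exponent $2/3$ when accuracy is required only under the Gaussian model?

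\appendix
\section{Various computations}\label{app:computations}

\subsection*{Ridge regression satisfies (A4)}

The sets in (A4) are half-spaces, which form a VC class. Let $w_*:=\Sigma^{-1}\Expect(x_1y_1)$ and $W_t:=\sum_{i\le t}x_i(y_i-w_*\cdot x_i)$. The summands have mean zero and sub-Gaussian coordinates. By Hoeffding's inequality and the union bound, with probability $1-O(1/N)$,
\[
 \|W_t-W_s\|\lesssim\sqrt{L(t-s)},\qquad
 \|\Lambda_t/t-\Sigma\|\lesssim\sqrt{L/t}\qquad(0\le s<t\le N).
\]
For large $N$ and $t\ge L^2$ this implies $\|\Lambda_t^{-1}\|\lesssim1/t$. The identity $\Lambda_t(\hat w_t-w_*)=W_t-aw_*$ gives $\|\hat w_t-w_*\|\lesssim\sqrt{L/t}$. Subtracting the same identity for $s$,
\[
 \Lambda_t(\hat w_t-\hat w_s)=W_t-W_s-(\Lambda_t-\Lambda_s)(\hat w_s-w_*).
\]
Therefore, for $L^2\le s\le t$,
\[
 \|\hat w_t-\hat w_s\|\lesssim\frac{\sqrt{L(t-s)}}t+\frac{t-s}t\sqrt{\frac Ls}
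 \le2\sqrt{L\Bigl(\frac1s-\frac1t\Bigr)} .
\]
As the objects are bounded, \eqref{eq:stable} follows.

\subsection*{CRR and the plug-in interval}

On the same event, $|g_i|\lesssim1/t$ for all $i\le n$. So \eqref{eq:CRR} applies, and the multiplier of $r_i$ in it is within some $\gamma\lesssim1/t$ of 1. Both functions $r\mapsto r\pm\gamma|r|$ are increasing. Hence an order statistic $q$ of the $r_i$ moves by at most $\gamma|q|$. By Lemma~\ref{lem:drift}, $q_t^\pm$ are bounded on $\Omega_t$, and so
\[
 |C^*-b_t^+(x_n)|+|C_*-b_t^-(x_n)|\lesssim1/n .
\]

\subsection*{Finite precision}

Before an observation enters $\Lambda_t$ and $\sum x_iy_i$, truncate its coordinates to $[-N,N]$ and round them to multiples of $N^{-2}$. Round $\hat w_t$ and $\Delta_t$ to such multiples too. The two sums, the stored guesses and the counters then consist of numbers with $O(\ln N)$ bits; $\rho$ and the $\tau_n$ form the seed. Theorem~\ref{thm:valid} is unaffected, since it allows arbitrary guesses.

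With probability $1-O(1/N)$ all labels are $O(\sqrt L)$, and on the event above rounding changes $f_t$, $t\ge L^2$, by $O(1/N)$. This moves the plug-in interval by $O(1/N)$. It preserves \eqref{eq:stable}, because $1/s-1/t\ge N^{-2}$ for $s<t\le N$. The proof of Lemma~\ref{lem:track} tolerates a factor $1+o(1)$ in the step size. So Theorem~\ref{thm:main} continues to hold.

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Let $t:=n-1$ and $\alpha:=1-\epsilon/2$. All objects are equal, so by \eqref{eq:CRR} $C^*$ is the $j_n$th smallest of $y_1,\ldots,y_t$. We choose $P\in\mathcal P$ at random, hiding many independent signs in its density, in such a way that an accurate answer reveals one of them. Which sign this is will be decided by observations that arrive late. In this appendix constants depend only on $\epsilon$, and $o(1)$ refers to $n\to\infty$.

For a small constant $c_2>0$ to be chosen below, let $\ell:=c_2(tS)^{-2/3}$ in case (a) and $\ell:=c_2/S$ in case (b). In both cases $t\ell/\ln t\to\infty$. Let $\theta:=0$ in case (a), and let $\theta$ be uniform on $[-\epsilon/8,\epsilon/8]$ in case (b). Given $\theta$, let $v_1,\ldots,v_t\in[0,1]$ be IID with density 1 on
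\[
 V:=[\alpha-\epsilon/4,\ \alpha+\epsilon/4],
\]
with mass $\alpha-\epsilon/4+\theta$ spread uniformly to the left of $V$, and with mass $\epsilon/4-\theta$ spread uniformly to the right.

Take a grid of spacing $\ell$ with an independent uniform offset, and call its intervals contained in $V$ \emph{bins}. Give each bin $j$ an independent uniform sign $\beta_j$. Let $T$ be the identity outside the bins. On bin $j$, let $T$ be the increasing map, linear on two pieces, that fixes the ends and sends the point at relative position $1/2+\beta_j/4$ to the midpoint. Put
\[
 y_i:=\Phi^{-1}(T(v_i)).
\]
Given $\theta$, the grid and the signs, the observations are IID from a member of $\mathcal P$. Moreover, $C^*=\Phi^{-1}(T(v^*))$, where $v^*$ is the $j_n$th smallest of the $v_i$. If $v^*$ is in the middle half of bin $j$, changing $\beta_j$ moves $T(v^*)$ by $\ell/3$, and so moves $C^*$ by at least $\ell/3$.

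In case (a), call the last $m:=\lfloor1/(20\ell)\rfloor$ observations \emph{late}; note that $m\to\infty$ and $m=o(t)$. In case (b), call an observation late if $v_i\notin V$. By order-invariance we may then present the late observations last. Let $M$ be the state of the predictor just before the late observations. A late observation is \emph{free} if $v_i\notin V$, and a bin is \emph{touched} if it contains the $v_i$ of a late observation.

Let $\mathcal H$ be generated by the seed, the grid, the set of indices of the free observations, all $v_i$ that are not free, and the signs of the touched bins. Given $\mathcal H$, the signs of the untouched bins are independent and uniform, and the free $v_i$ are jointly independent of these signs and $M$. The answer $U$ is determined by $\mathcal H$, $M$ and the free $v_i$.

Under the conditional distribution given $\mathcal H$, let $\iota_j$ be the mutual information between $M$ and the sign of an untouched bin $j$. By independence, $\sum_j\iota_j\le S\ln2$. Hence at most $6S$ untouched bins have $\iota_j>1/8$; call them \emph{remembered}. By Pinsker's inequality, any guess of the sign of any other untouched bin that is based on $M$ is wrong with conditional probability at least $1/4$. This remains true after conditioning also on the free $v_i$.

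By Chernoff's bound, for $c_2$ small the following hold with probability $1-o(1)$: $v^*$ belongs to some bin $j^*$; every bin contains at most $2t\ell$ of the $v_i$; and the number $\nu$ of free observations is at least $m/3$ in case (a) and at least $t/3$ in case (b). We now bound the probabilities of three bad events.

First, $v^*$ is outside the middle half of its grid interval with probability $1/2$, because the offset is uniform.

Second, $j^*$ is never touched in case (b). In case (a), given the grid and the bag of the $v_i$, the late observations form a uniformly random subset of size $m$. So $j^*$ is touched with probability at most $2m\ell+o(1)\le0.1+o(1)$.

Third, given $\mathcal H$, the event $j^*=j$ confines the number of free $v_i$ to the left of $V$ to a set with as many elements as there are $v_i$ in bin $j$. In case (a) this number is binomial, with atoms $O(\nu^{-1/2})$. In case (b) it is a mixture of binomials whose success probability is uniform on an interval of length at least $\epsilon/4$, so its atoms are at most $4/(\epsilon(\nu+1))$. Thus $j^*$ is remembered with probability at most
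\[
 O(St\ell/\sqrt m)+o(1)=O(c_2^{3/2})+o(1)
\]
in case (a), and at most $O(S\ell)+o(1)=O(c_2)+o(1)$ in case (b). Choose $c_2$ so that both bounds are at most $0.1+o(1)$.

For large $n$, therefore, with probability at least $1/4$ the point $v^*$ is in the middle half of a bin that is neither touched nor remembered. This event is determined by $\mathcal H$ and the free $v_i$. Given them, $C^*$ takes one of two values at distance at least $\ell/3$, according to $\beta_{j^*}$. Choosing the value nearer to $U$ is a guess of that sign based on $M$, and when the guess is wrong, $|U-C^*|\ge\ell/6$. So this inequality holds with probability at least $1/16$ on average over our random $P$, and hence for some $P\in\mathcal P$.

\makeatletter
\protected@edef\@currentlabel{\ref{thm:lower}}\label{th:dummy}
\makeatother

\end{document}
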